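# Sharp Replication Requirements for Direct Bootstrap Resampling Under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct bootstrap resampling quantifies input uncertainty by running $R$ simulation replications at each of $B$ resamples of $n$ input observations. Song, Lam, and Barton (2024) proved that a shrinkage correction gives confidence intervals with asymptotically exact coverage and minimal half-width when the bootstrap limit is normal and $R$ is proportional to $n$. We determine which allocations $(B,R)$ allow the noise-free bootstrap quantiles to be recovered. We assume $B\to\infty$, a point estimator with negligible simulation error, and moment conditions. For a fixed performance measure with a local representation that covers differentiable and some nondifferentiable cases, $BR/n\to\infty$ suffices, even with $R=1$. For asymptotically linear measures that may change with $n$, the requirement is $BR/(n\sqrt{\min\{B,n\}})\to\infty$. For an arbitrary tight bootstrap law and outputs with bounded second moments, it is $R\min\{\log B,\sqrt n\}/n\to\infty$. Each requirement is necessary for any procedure that recovers these quantiles by direct resampling, the last provided $\log B=o(n)$. Exact asymptotic coverage follows under a normal limit and, for percentile intervals, under a continuous increasing transformation of one.

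**Keywords:** bootstrap resampling • input uncertainty • nested simulation • shrinkage • lower bounds

## 1. Introduction

A simulation whose input distribution is estimated from $n$ observations is subject to input uncertainty (IU) as well as simulation error. A common way to obtain a confidence interval (CI) in this setting is *direct bootstrap resampling*. One draws $B$ resamples of size $n$, averages $R$ replications at each, and takes quantiles of the averages. With infinitely many replications this gives the *ideal bootstrap*. With finitely many, noise of order $R^{-1/2}$ is added to a signal of order $n^{-1/2}$, so the uncorrected method needs $R=\omega(n)$, meaning $R/n\to\infty$.

Song et al. (2024) remove this noise by shrinking the averages toward their grand mean. Their Theorem 2 assumes a normal limit, moment conditions, $B\to\infty$, $R/n\to p\in(0,\infty)$, and $\omega(n)$ replications for the point estimator. It concludes that the estimated quantiles agree with the ideal ones to first order. The CI therefore has minimal half-width and asymptotically exact coverage.

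The weakest requirement we know for direct resampling is that of Lam and Qian (2022). They estimate the IU variance consistently when $B\to\infty$, $R\ge2$, and $BR^2=\omega(n^2)$. The resulting CI also relies on normality.

This paper goes below both requirements, removes normality, and proves matching lower bounds. Table 1 summarizes the results. When $R$ is bounded, the required number of resamples falls from $\omega(n^2)$ to $\omega(n^{3/2})$ in the third row and to $\omega(n)$ in the fourth. In the first row, $R=o(n)$ is possible with no knowledge of the shape of the bootstrap law or of the simulation error. Sufficiency in the second row is essentially due to Lam and Qian (2022). We include it because it holds under the assumptions of Song et al. (2024) alone.

**Table 1.** Necessary and sufficient allocations for recovering the ideal quantiles

| Structure | Normal limit needed | Requirement | Sufficiency |
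|---|---|---|---|
| Arbitrary tight bootstrap law | No | $R\min\{\log B,\sqrt n\}=\omega(n)$ | Theorem 3 |
| Normal bootstrap limit, $R\ge2$ | Yes | $BR^2=\omega(n^2)$ | Theorem 2(i) |
| Asymptotically linear, may vary with $n$ | Yes | $BR=\omega(n\sqrt{\min\{B,n\}})$ | Theorem 2(ii) |
| Fixed local representation | No | $BR=\omega(n)$ | Theorem 1 |

*Notes.* All rows assume $B\to\infty$ and the conditions in Sections 2 and 4. Necessity is Theorem 4, which assumes $\log B=o(n)$ for the first row.

Our constructions draw on three lines of work. First, outputs at nearby parametric input models are pooled by Hong et al. (2017) and He et al. (2024), and Song and Nelson (2015) regress outputs on moments of the resamples. Our pooling rule is nonparametric. Second, the within-resample variance estimator is a version of that of Sun et al. (2011). The across-resample estimator adapts estimators of explained variance in regression (Dicker 2014, Kong and Valiant 2018), for which Ingster et al. (2010) give a related detection boundary.

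Third, McIntyre and Stefanski (2011) deconvolve replicated measurements with normal errors. For Bernoulli replications and large $B$, Tian et al. (2017) and Vinayak et al. (2019) identify the resolutions $1/R$ and $(R\log B)^{-1/2}$ that underlie our first row. We attain them for unknown, heteroscedastic, real-valued errors with two moments, and with $B$ allowed to grow arbitrarily slowly. The moment-matching method behind the corresponding lower bound is classical (Cai and Low 2011).

Other approaches address different questions. Subsampling (Lam and Qian 2022) estimates the IU variance with a budget that need not grow at any particular rate, by simulating at smaller resamples. The cheap bootstrap (Lam 2022) and its studentized version (He et al. 2026) use few resamples under a normal limit. Our thresholds concern the direct design. The total budget remains $\omega(n)$, as in Song et al. (2024), and the gains are in the allocations and performance measures covered.

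Section 2 formulates the problem and Section 3 presents the methods. Section 4 gives their guarantees, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendix.

## 2. Formulation

Let $X_1,\dots,X_n\in\mathbb R^d$ be i.i.d. from $F^c$, with empirical distribution $\hat F_0$. Given an input distribution $F$, the simulator returns independent replications $Y_r(F)$ with mean $\psi(F)$ and finite variance $\sigma^2(F)$. The target is $\psi(F^c)$. Unless stated otherwise, the simulator may depend on $n$. We call a sequence of simulators together with $F^c$ a *problem*.

### 2.1. Direct Resampling and the Ideal Quantiles

Let $\hat F_1,\dots,\hat F_B$ be the resamples. Write $\sigma_b^2=\sigma^2(\hat F_b)$, and let $P_*$ and $E_*$ be conditional on the data. Let $\bar Y_0$ be the average of $R_0$ separate replications at $\hat F_0$, and define
$$T_b=\sqrt n\{\psi(\hat F_b)-\psi(\hat F_0)\},\qquad \Delta=\sqrt n\{\bar Y_0-\psi(\hat F_0)\}.$$
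Throughout, we assume
$$B\to\infty,\qquad T_1=O_p(1),\qquad \Delta=o_p(1). \tag{1}$$
The last condition holds if $R_0=\omega(n)$ and $\sigma^2(\hat F_0)=O_p(1)$.

The ideal quantiles are $t_p=\inf\{x:P_*(T_1\le x)\ge p\}$. We say that estimates $\hat t_p$ **track the ideal bootstrap** if
$$P\{t_{p-\epsilon}-\epsilon\le\hat t_p\le t_{p+\epsilon}+\epsilon\}\to1 \tag{2}$$
for all $p\in(0,1)$ and $0<\epsilon<\min\{p,1-p\}$. Let $z_p$ be the standard normal quantile. When the bootstrap limit is $N(0,\sigma_I^2)$, (2) is equivalent to $\hat t_p=\sigma_Iz_p+o_p(1)$. This is the half-width assertion of Song et al. (2024, Theorem 2).

The basic and percentile CIs are, respectively,
$$\Big[\bar Y_0-\frac{\hat t_{1-\alpha/2}}{\sqrt n},\ \bar Y_0-\frac{\hat t_{\alpha/2}}{\sqrt n}\Big]
\quad\text{and}\quad
\Big[\bar Y_0+\frac{\hat t_{\alpha/2}}{\sqrt n},\ \bar Y_0+\frac{\hat t_{1-\alpha/2}}{\sqrt n}\Big]. \tag{3}$$

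### 2.2. Limitations of Linear Shrinkage

A common shrinkage factor corrects the spread of the resample averages but not their shape. Suppose a centered variable $T$ has the same law as $\lambda(T+G)$, where $G$ is independent centered normal noise and $0<\lambda<1$. Iterating this identity shows that $T$ is normal. In addition, the usual factor is computed without looking at which observations each resample contains. The methods below address these two limitations.

## 3. Removing Simulation Error from Direct Resampling

Let $V_{br}=\sqrt n\{Y_r(\hat F_b)-\bar Y_0\}$. Put $U_{b,0}=1$ and
$$U_{b,j}=\binom Rj^{-1}\sum_{r_1<\dots<r_j}V_{br_1}\cdots V_{br_j},\qquad 1\le j\le R.$$
Given the data, $\bar Y_0$, and $\hat F_b$, the statistic $U_{b,j}$ is unbiased for $\mu_b^j$, where $\mu_b=T_b-\Delta$.

### 3.1. Pooled Shrinkage

Resamples with similar histograms can serve as replications of one another. Fix nested finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathbb R^d$ that generate the Borel sets. Let $k_j=|\mathcal P_j|$ and $J_j=(2j^2k_j+1)^{k_j}$.

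**Algorithm 1 (Pooled Shrinkage)**

1. Take the largest $j$ with $J_j^4\le BR/n$, or $j=1$ if there is none.
2. For each $b$ and $C\in\mathcal P_j$, clip $\sqrt n(\hat F_b-\hat F_0)(C)$ to $[-j,j]$ and round it to the nearest multiple of $1/(jk_j)$. Call the resulting vector the *signature* of resample $b$.
3. Let $\hat T_b$ be the average of $U_{b',1}$ over all $b'$ with the same signature as $b$.
4. Return the sample $p$-quantile $\hat t_p$ of $\hat T_1,\dots,\hat T_B$.

### 3.2. Cross-Product Estimation

Under a normal limit only the variance is needed. Let $\xi_b\in\mathbb R^n$ have as its $i$th entry the number of times index $i$ is drawn in resample $b$, minus one.

**Algorithm 2 (Cross-Product Quantiles)**

1. Let $Q$ be one of
$$Q_1=\frac1B\sum_bU_{b,2}\quad(R\ge2),\qquad Q_2=\frac1{B(B-1)}\sum_{b\ne b'}U_{b,1}U_{b',1}\langle\xi_b,\xi_{b'}\rangle.$$
2. Return $\hat t_p=z_p\sqrt{\max\{Q,0\}}$.

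### 3.3. Deconvolution Without an Error Model

The third method estimates $e^{iu\mu_b}$ almost without bias and then inverts a smoothed characteristic function. Its last step is the monotone rearrangement of Chernozhukov et al. (2010).

**Algorithm 3 (Deconvolution Quantiles)**

1. Set $\rho=R\min\{\log B,\sqrt n\}/n$, $\Omega=\rho^{1/4}$, $K=\lfloor R/2\rfloor$, and $A=\min\{B,R\}^{1/4}$.
2. Compute $\mathcal E_b(u)=\sum_{j=0}^K(iu)^jU_{b,j}/j!$ and
$$\hat H(x)=\frac1B\sum_{b=1}^B\left[\frac12-\frac1\pi\int_0^\Omega\Big(1-\frac u\Omega\Big)\frac{\operatorname{Im}\{e^{-iux}\mathcal E_b(u)\}}u\,du\right]. \tag{4}$$
3. Return $\hat t_p=-A+\operatorname{Leb}\{x\in[-A,A]:\hat H(x)<p\}$.

## 4. Theory for Minimal Half-Width and Exact Coverage

The first two assumptions are those of Song et al. (2024). Each result below uses only the assumptions it names, together with (1).

**Assumption 1 (Sampling Limit).** $\sqrt n\{\psi(\hat F_0)-\psi(F^c)\}\Rightarrow N(0,\sigma_I^2)$, where $\sigma_I>0$.

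**Assumption 2 (Bootstrap Limit).** For every $x$, $P_*(T_1\le x)\xrightarrow p\Phi(x/\sigma_I)$, where $\sigma_I>0$.

**Assumption 3 (Local Representation).** There are a function $g:\mathbb R^d\to\mathbb R^q$, square integrable under $F^c$, and a continuous function $\Gamma$, neither depending on $n$, such that
$$T_1=\Gamma(Z_n,L_1)+o_p(1),\qquad Z_n=\sqrt n\int g\,d(\hat F_0-F^c),\qquad L_b=\sqrt n\int g\,d(\hat F_b-\hat F_0).$$
Moreover, $E_*T_1^2=O_p(1)$ and $E_*\sigma_1^2=O_p(1)$.

The case $q=1$, $\Gamma(z,l)=l$ is the usual linearization from the bootstrap delta method. Song et al. (2024) justify their first two assumptions by that method, and their Assumption 3 implies the two moment bounds. The algorithm does not need to know $g$ or $\Gamma$.

**Theorem 1 (Any Allocation of a Superlinear Budget).** *Suppose Assumption 3 holds, $R\ge1$, and $BR=\omega(n)$. Then Algorithm 1 tracks the ideal bootstrap.*

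Theorem 1 treats one fixed representation. The next result allows the influence of each observation to change arbitrarily with $n$.

**Assumption 4 (Moments).** $E_*T_1^4=O_p(1)$ and $E_*\sigma_1^4=O_p(1)$.

**Assumption 5 (Linearity in Mean Square).** $\min_{a\in\mathbb R^n}E_*(T_1-\langle a,\xi_1\rangle)^2=o_p(1)$.

Assumption 4 follows from Assumptions 3 and 4 of Song et al. (2024). It does not require the simulation error to have a third or fourth moment, or a positive variance.

**Theorem 2 (Normal Limits).** *Suppose Assumptions 2 and 4 hold.*

*(i) If $R\ge2$ and $BR^2=\omega(n^2)$, then Algorithm 2 with $Q=Q_1$ tracks the ideal bootstrap.*

*(ii) Suppose also that Assumption 5 holds, $R\ge1$, and $BR=\omega(n\sqrt{\min\{B,n\}})$. Then Algorithm 2 tracks the ideal bootstrap when it uses $Q_1$ for $B\le n$ and $Q_2$ for $B>n$.*

We now drop all structure on $\psi$.

**Assumption 6 (Bounded Second Moments).** For some constant $M$, we have $B\,P_*(\sigma_1^2+T_1^2/n>M^2)=o_p(1)$.

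This holds, for example, for uniformly bounded outputs. The constant $M$ need not be known.

**Theorem 3 (Arbitrary Bootstrap Laws).** *Suppose Assumption 6 holds and $R\min\{\log B,\sqrt n\}=\omega(n)$. Then Algorithm 3 tracks the ideal bootstrap.*

Every allocation with $R/n\to p>0$ and $B\to\infty$ meets the sample-size requirements of all three theorems. The following result turns tracking into guarantees for the CIs.

**Corollary 1 (Half-Width and Coverage).** *Suppose the estimates $\hat t_p$ track the ideal bootstrap.*

*(i) Under Assumptions 1 and 2, both CIs in (3) have half-width $\{z_{1-\alpha/2}\sigma_I+o_p(1)\}/\sqrt n$ and coverage tending to $1-\alpha$.*

*(ii) Suppose instead that*
$$\psi(F)=\psi(F^c)+n^{-1/2}f\big(\sqrt n\{m(F)-m(F^c)\}\big),$$
*where $f$ is continuous and strictly increasing, $f(0)=0$, and the functional $m$ satisfies Assumptions 1 and 2. Then the percentile CI has the ideal endpoints up to $o_p(n^{-1/2})$, and its coverage tends to $1-\alpha$.*

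Part (ii) is the transformation setting that motivates percentile intervals (Efron and Tibshirani 1994). For an example, let $m(F)$ be the mean of a scalar input with finite positive variance, and let $f(x)=x+\max\{x,0\}$. Then $\psi$ has a kink at $F^c$ and Assumption 1 fails. The representation in Assumption 3 still holds, with $\Gamma(z,l)=f(z+l)-f(z)$. If the simulation variance is bounded, Algorithm 1 therefore gives asymptotically exact coverage with one replication per resample and $B=\omega(n)$.

## 5. Necessity of the Requirements

A *direct procedure* computes $\hat t_p$ from the data, the resamples, all simulation outputs, and independent random numbers. We also give it the exact value of $\psi(\hat F_0)$, so the bounds hold for every $R_0$.

**Theorem 4 (Lower Bounds).** *Let $B\to\infty$. In each case below, every direct procedure fails to track the ideal bootstrap on some problem of the stated kind.*

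*(i) $BR$ is not $\omega(n)$. The problem is linear, does not depend on $n$, and satisfies Assumptions 1–5.*

*(ii) $BR$ is not $\omega(n\sqrt{\min\{B,n\}})$. The problem satisfies Assumptions 1, 2, 4, and 5.*

*(iii) $BR^2$ is not $\omega(n^2)$. The problem satisfies Assumptions 2 and 4.*

*(iv) $\log B=o(n)$ and $R\min\{\log B,\sqrt n\}$ is not $\omega(n)$. The problem has outputs in $\{-1,1\}$, satisfies Assumption 6, and has a continuous bootstrap limit.*

These bounds concern recovery of the ideal quantiles. They do not exclude wider valid intervals, and the problems constructed for (iii) and (iv) do not satisfy Assumption 1.

## 6. Conclusion

Neither a normal limit nor a replication size proportional to $n$ is essential for tight intervals from direct resampling. The allocation that is needed depends on the structure of the performance measure, and Table 1 gives it sharply in four settings. Our results are asymptotic, and we report no numerical experiments. Algorithm 1 in particular refines its groups very slowly, so practical versions of it remain to be developed.

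## Appendix. Proofs

In Sections A.1–A.3, $P_*$ and $E_*$ also condition on $\bar Y_0$, which does not change the law of the resamples. Given $\hat F_b$ as well, the $V_{br}$ are i.i.d. with mean $\mu_b$ and variance $n\sigma_b^2$.

### A.1. Proof of Theorem 1

The chosen level $j$ tends to infinity. Write $J=J_j$. There are at most $J$ signatures, $J\to\infty$, and eventually $nJ^2/(BR)\le\{n/(BR)\}^{1/2}$. Group the resamples by signature, and let $\bar T_b$ be the average of $T_{b'}$ over the group containing $b$. Then
$$\hat T_b=\bar T_b-\Delta+e_b,$$
where $e_b$ is the average simulation error of that group, scaled by $\sqrt n$.

*Approximation error.* Let $g_0$ be a function that is constant on the cells of some fixed partition in the sequence. Such functions are dense in $L^2(F^c)$. Define $L_b^0$ as $L_b$ with $g_0$ in place of $g$. Then
$$E\|L_1-L_1^0\|^2\le\int\|g-g_0\|^2\,dF^c.$$

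For large $n$, $L_b^0=\sum_{C\in\mathcal P_j}g_0(C)\sqrt n(\hat F_b-\hat F_0)(C)$. Let $\tilde L_b$ be the same sum with the signature entries substituted. The conditional variances of the unrounded entries sum to at most one, so clipping occurs with probability at most $j^{-2}$. Without clipping, $\|\tilde L_b-L_b^0\|\le\sup\|g_0\|/j$.

The pair $(Z_n,L_1)$ is tight, and $\Gamma$ is uniformly continuous on compact sets. Hence, for each $c>0$,
$$\limsup_n E\min\{|T_1-\Gamma(Z_n,\tilde L_1)|,\,2c\} \tag{5}$$
can be made arbitrarily small by taking $g_0$ close to $g$.

Let $\gamma_b$ be $\Gamma(Z_n,\tilde L_b)$ clipped to $[-c,c]$. It is constant within groups, so
$$\frac1B\sum_b|\bar T_b-T_b|\le\frac2B\sum_b|T_b-\gamma_b|.$$
Also,
$$E_*|T_1-\gamma_1|\le E_*T_1^2/c+E_*\min\{|T_1-\Gamma(Z_n,\tilde L_1)|,\,2c\}.$$
Choose $c$ large and then make (5) small. Markov's inequality gives $B^{-1}\sum_b|\bar T_b-T_b|=o_p(1)$.

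*Simulation error.* Groups with fewer than $B/J^2$ members together contain at most $B/J$ resamples. For a group $S$ and $b\in S$, the conditional variance of $e_b$ given the resamples is $nR^{-1}|S|^{-2}\sum_{b'\in S}\sigma_{b'}^2$. The conditional mean of $B^{-1}\sum e_b^2$, summed over members of the remaining groups, is therefore at most
$$\frac{nJ^2}{BR}\cdot\frac1B\sum_b\sigma_b^2=o_p(1).$$

It follows that, for each $\epsilon>0$, the fraction of indices with $|\hat T_b-T_b|>\epsilon$ is $o_p(1)$. Since $B\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that the empirical distribution function of the $T_b$ is uniformly within $o_p(1)$ of $P_*(T_1\le\cdot)$. These two facts give (2). ∎

### A.2. Proof of Theorem 2

Assumptions 2 and 4 give $E_*T_1^2\xrightarrow p\sigma_I^2$, because truncating $T_1^2$ at $c$ changes its mean by at most $E_*T_1^4/c$. It suffices to show that $Q\xrightarrow p\sigma_I^2$. Define
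$$v_b=E_*[U_{b,1}^2\mid\hat F_b]=\mu_b^2+n\sigma_b^2/R,\qquad \nu=(E_*v_1^2)^{1/2}=O_p(1+n/R).$$

(i) We have $E_*Q_1=E_*\mu_1^2\xrightarrow p\sigma_I^2$. Moreover,
$$E_*[U_{b,2}^2\mid\hat F_b]=\mu_b^4+\frac{4\mu_b^2n\sigma_b^2}R+\frac{2n^2\sigma_b^4}{R(R-1)}\le4v_b^2.$$
Thus $\operatorname{Var}_*Q_1\le4\nu^2/B=O_p\{1/B+n^2/(BR^2)\}=o_p(1)$.

(ii) For $B\le n$, the hypothesis gives $BR^2=\omega(n^2)$ and $R\to\infty$, so part (i) applies. Consider $B>n$.

The vector $\xi_1$ has mean zero and covariance $I-\mathbf 1\mathbf 1^\top/n$, which is a projection. Put $\beta=E_*[T_1\xi_1]$. The best linear predictor of $T_1$ from $\xi_1$ is then $\langle\beta,\xi_1\rangle$, with second moment $\|\beta\|^2$. Assumption 5 gives $\|\beta\|^2\xrightarrow p\sigma_I^2$.

The vectors $U_{b,1}\xi_b$ are i.i.d. with mean $\beta$ and covariance $\Sigma\preceq S:=E_*[v_1\xi_1\xi_1^\top]$. Hence
$$E_*Q_2=\|\beta\|^2,\qquad \operatorname{Var}_*Q_2=\frac{4\beta^\top\Sigma\beta}B+\frac{2\operatorname{tr}\Sigma^2}{B(B-1)}.$$

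For $a\in\mathbb R^n$ with average entry $\bar a$, the variable $\langle a,\xi_1\rangle$ is a sum of $n$ independent uniform draws from the entries $a_i-\bar a$. Therefore
$$E_*\langle a,\xi_1\rangle^4\le\sum_i(a_i-\bar a)^4+3\Big\{\sum_i(a_i-\bar a)^2\Big\}^2\le4\|a\|^4. \tag{6}$$
This gives $E_*\|\xi_1\|^4\le4n^2$ and $E_*\langle\xi_1,\xi_2\rangle^4\le16n^2$. By the Cauchy–Schwarz inequality,
$$\beta^\top S\beta\le2\nu\|\beta\|^2,\qquad \operatorname{tr}\Sigma^2\le\operatorname{tr}S^2=E_*[v_1v_2\langle\xi_1,\xi_2\rangle^2]\le4n\nu^2.$$
Consequently,
$$\operatorname{Var}_*Q_2=O_p\Big(\frac1B+\frac n{BR}+\frac n{B^2}+\frac{n^3}{B^2R^2}\Big)=o_p(1).\qquad∎$$

### A.3. Proof of Theorem 3

**Lemma 1.** *Let $V_1,\dots,V_R$, with $R\ge2$, be i.i.d. with mean $\mu$ and $EV_1^2\le s^2$. Form $\mathcal E(u)$ from them as in Algorithm 3. If $y=|u|s\le R/20$, then*
$$|E\mathcal E(u)-e^{iu\mu}|\le y2^{-K},\qquad E|\mathcal E(u)-E\mathcal E(u)|^2\le\frac{16y^2}R\,e^{4y^2/R}.$$

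*Proof.* Let $P_l(x)=\sum_{j\le l}(ix)^j/j!$. For real $x$, we have $|P_l(x)-e^{ix}|\le|x|^{l+1}/(l+1)!$. Since $E\mathcal E(u)=P_K(u\mu)$ and $K\ge R/3$, the bias is at most $y(ey/K)^K\le y2^{-K}$.

Let $\tilde U_j$ be the symmetric mean of order $j$ of the centered variables $V_r-\mu$. Expanding each product gives
$$\mathcal E(u)=\sum_{j=0}^K\frac{(iu)^j}{j!}P_{K-j}(u\mu)\,\tilde U_j.$$
The $\tilde U_j$ are orthogonal. For $j\le R/2$,
$$E\tilde U_j^2\le s^{2j}\Big/\binom Rj\le j!\,(2s^2/R)^j.$$

If $j\le K/2$, then $l=K-j+1\ge R/4$, and so $|P_{K-j}(u\mu)|\le1+(ey/l)^l\le2$. If $j>K/2$, then $|P_{K-j}(u\mu)|^2\le e^{2y}\le2^{K/2}\le2^j$. In both cases $|P_{K-j}(u\mu)|^2\le4\cdot2^j$. The variance is thus at most
$$4\sum_{j\ge1}\frac{(4y^2/R)^j}{j!}\le\frac{16y^2}R\,e^{4y^2/R}.\qquad∎$$

We turn to the theorem. On resamples with $\sigma_b^2+T_b^2/n>M^2$, replace the output by the constant $\psi(\hat F_0)$. By Assumption 6, this alters no observed output with probability tending to one. It also alters the conditional law of $T_1$ by $o_p(1)$ in total variation. We may therefore assume that the bound holds for every resample.

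Fix $p$ and $\epsilon$, and work on the event $|\Delta|\le\epsilon/4$. Then $E_*[V_{br}^2\mid\hat F_b]\le s^2:=(M+1)^2n$. Put $w=\Omega s/\sqrt R$. Since $\rho\to\infty$,
$$\frac{\Omega s}R\le(M+1)\rho^{-3/4}\to0,\qquad w^2\le\frac{(M+1)^2\log B}{\sqrt\rho}=o(\log B).$$
Also $R\ge\rho\sqrt n\to\infty$. For large $n$, Lemma 1 applies to all $u\in[0,\Omega]$.

Let $\zeta$ be an independent variable with characteristic function $\max\{1-|u|,0\}$, and define
$$H(x)=P_*(\mu_1+\zeta/\Omega\le x).$$
If $\mathcal E_b(u)$ is replaced by $e^{iu\mu_b}$, the Fourier inversion formula shows that the bracket in (4) becomes $P_*(\mu_b+\zeta/\Omega\le x\mid\hat F_b)$. This quantity lies in $[0,1]$ and has mean $H(x)$.

By Lemma 1 and Minkowski's inequality, the actual bracket differs from it by two terms. One is a bias of at most $\Omega s2^{-K}$. The other is conditionally centered, with $L^2$ norm at most $(4/\pi)we^{2w^2}\le2e^{3w^2}$. The centered terms are independent across $b$, so
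$$\sup_x\big\{E_*(\hat H(x)-H(x))^2\big\}^{1/2}\le\frac{3e^{3w^2}}{\sqrt B}+R2^{-K}=:\delta_n.$$
Because $w^2=o(\log B)$ and $A=\min\{B,R\}^{1/4}$, we have $A\delta_n^2\to0$. Hence the set
$$\mathcal X=\{x\in[-A,A]:|\hat H(x)-H(x)|\ge\epsilon/2\}$$
has conditional expected measure at most $8A\delta_n^2/\epsilon^2\to0$.

For large $n$, $P(|\zeta|/\Omega>\epsilon/4)\le\epsilon/2$. It follows that
$$H(x)\ge p+\epsilon/2\ \text{ for } x\ge t_{p+\epsilon}+\epsilon/2,\qquad H(x)\le p-\epsilon/2\ \text{ for } x<t_{p-\epsilon}-\epsilon/2.$$
By (1) and Markov's inequality, $t_{p\pm\epsilon}=O_p(1)$. Both cutoffs therefore lie in $[-A,A]$ with probability tending to one. On that event,
$$t_{p-\epsilon}-\epsilon/2-\operatorname{Leb}(\mathcal X)\le\hat t_p\le t_{p+\epsilon}+\epsilon/2+\operatorname{Leb}(\mathcal X),$$
which proves (2). ∎

### A.4. Proof of Corollary 1

(i) Assumption 2 and (2) give $\hat t_p\xrightarrow p\sigma_Iz_p$. Both claims follow from Assumption 1, (1), and Slutsky's theorem.

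(ii) Put $W_n=\sqrt n\{m(\hat F_0)-m(F^c)\}$. Quantiles commute with $f$, so $t_p=f(W_n+\sigma_Iz_p+o_p(1))-f(W_n)$. Tightness of $W_n$, continuity of $f$, and (2) give $\hat t_p=t_p+o_p(1)$. Hence
$$\sqrt n\{\bar Y_0+\hat t_p/\sqrt n-\psi(F^c)\}=f(W_n+\sigma_Iz_p)+o_p(1).$$
The limit of the right side has no atom at zero and is positive with probability $p$. Take $p=\alpha/2$ and $p=1-\alpha/2$. ∎

### A.5. Proof of Theorem 4

In each case, pass to a subsequence along which the relevant ratio is bounded. We construct two priors on simulators. Each prior gives probability tending to one to a set such that every sequence selected from these sets is a problem of the stated kind, with a specified bootstrap limit. The two limits have continuous, strictly increasing distribution functions and differ at some quantile.

A procedure that tracks on all such sequences must do so uniformly on these sets. It would then test between the priors with both error probabilities tending to zero. We rule this out by showing that the total variation distance vanishes or that the Kullback–Leibler (KL) divergence is bounded. In the latter case the errors sum to at least $\tfrac12e^{-\mathrm{KL}}$, by the Bretagnolle–Huber inequality.

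In (i)–(iii) the simulation errors are $N(0,1)$. Given the data and resamples, a sufficient statistic is $\psi(\hat F_0)$ together with the vector
$$D=\Big(\sqrt n\Big\{R^{-1}\sum_rY_r(\hat F_b)-\psi(\hat F_0)\Big\}\Big)_{b\le B}.$$
For a positive semidefinite matrix $G$, diagonalization and the bound $x-\log(1+x)\le x^2/2$ for $x\ge0$ give
$$\mathrm{KL}\Big\{N\big(0,2G+\tfrac nRI\big)\,\Big\|\,N\big(0,G+\tfrac nRI\big)\Big\}\le\frac{R^2\operatorname{tr}G^2}{4n^2}. \tag{7}$$

**(i)** Let $F^c$ be uniform on $\{-1,1\}$. Set $\psi(F)=a+\theta\int x\,dF$, with $a\sim N(0,1)$ and $\theta\in\{1,2\}$. Each pair $(a,\theta)$ is a fixed problem satisfying Assumptions 1–5. Here tracking for every $a$ implies success under the prior by dominated convergence.

Let $\bar x_b$ be the mean of $\hat F_b$. Given the data and resamples, $\psi(\hat F_0)\sim N(\theta\bar x_0,1)$. Independently, the $D_b$ are independent $N(\theta\sqrt n(\bar x_b-\bar x_0),n/R)$ variables. The KL divergence is thus at most $(1+BR)/(2n)$, which is bounded.

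**(ii)** Let $F^c$ be uniform on $[0,1]$. Set $\psi(F)=a+\int g\,dF$, where $a\sim N(0,1)$ and $g$ takes independent $N(0,\theta)$ values on $n$ equal subintervals, with $\theta\in\{1,2\}$. With prior probability tending to one,
$$|\operatorname{Var}_{F^c}g-\theta|\le n^{-1/4}\qquad\text{and}\qquad\int g^4\,dF^c\le13.$$
Along any such sequence, Lyapunov's theorem gives Assumptions 1 and 2 with $\sigma_I^2=\theta$. Assumption 4 follows from the fourth-moment bound, and Assumption 5 holds exactly.

Let $n_j$ and $N_{bj}$ be the counts of subinterval $j$ in the data and in resample $b$. Put $p_j=n_j/n$, so that $E\sum_jp_j^2\le2/n$. Replacing $\psi(\hat F_0)$ by $a$, while keeping $D$, changes the joint law of the observations by at most $E|\int g\,d\hat F_0|\to0$ in total variation. After this replacement only $D$ carries information about $\theta$. Conditionally on the data and resamples,
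$$D\sim N\big(0,\theta G+\tfrac nRI\big),\qquad G_{bb'}=\frac1n\sum_j(N_{bj}-n_j)(N_{b'j}-n_j).$$

By (6), $E_*(N_{bj}-n_j)^4\le4n_j^2$, so Minkowski's inequality gives $E_*G_{11}^2\le4$. Also,
$$E_*G_{12}^2=\operatorname{tr}\big[\{\operatorname{diag}(p)-pp^\top\}^2\big]\le\sum_jp_j^2.$$
Therefore $E\operatorname{tr}G^2\le4B+2B^2/n\le6B^2/\min\{B,n\}$. By (7), the KL divergence is bounded.

**A construction for (iii) and (iv).** Let $F^c$ be uniform on $[0,1]$. The *pattern* of an empirical distribution on $n$ points is the list of its positive multiplicities, in increasing order of the atoms. Almost surely, $\hat F_0$ has the all-ones pattern. Set $\psi=0$ on that pattern and on all distributions that have no pattern. Give every other pattern an independent random value of $\psi$ from a law specified below.

The law of the pattern of a resample does not depend on the data. Each pattern has probability at most
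$$\pi_n=2^nn!/n^n\le e\sqrt n\,(2/e)^n.$$
In both cases $\log B=o(n)$ along the subsequence. Thus, with probability tending to one, the $B$ patterns are distinct and none is the all-ones pattern. On this event the values $\psi(\hat F_b)$ are i.i.d. under the prior.

For each $x$, the prior variance of $P_*(T_1\le x)$ is at most $\pi_n$. The bootstrap law therefore converges, in prior probability, to the limit of the law assigned to $\sqrt n\,\psi$.

**(iii)** Assign $N(0,\theta/n)$ values, with $\theta\in\{1,2\}$. The bootstrap limit is $N(0,\theta)$. The same variance calculation shows that $E_*T_1^4\to3\theta^2$ in prior probability. Assumptions 2 and 4 thus hold on the required sets. For distinct patterns, (7) applies with $G=I$ and gives the bounded divergence $BR^2/(4n^2)$.

**(iv)** Let the outputs take the values $\pm1$ with mean $\psi(F)$. Write $m=\min\{\log B,\sqrt n\}$, and suppose $Rm\le Cn$ with $C\ge1$. Set
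$$\ell=\lceil Cm\rceil,\qquad \kappa=e^2C,\qquad r=\frac{\ell}{\kappa\sqrt n}.$$
For large $n$, we have $r<1$ and $R\ell\le2C^2n$, and $\ell\to\infty$. Assign the values $r\sin\varphi$, where $\varphi\in[-\pi/2,\pi/2]$ has one of the two densities
$$f_\pm(\varphi)=\frac1{\pi\ell}\Big(\frac{\sin\ell\varphi}{\sin\varphi}\Big)^2\{1\pm\sin((4\ell+1)\varphi)\}.$$
By Scheffé's lemma, $\ell\varphi$ converges in law to a variable with density $\pi^{-1}(\sin x/x)^2(1\pm\sin4x)$. Hence $\sqrt n\,r\sin\varphi$ converges to that variable divided by $\kappa$. The two limits are distinct, with continuous, strictly increasing distribution functions.

Let $m_j^\pm$ be the $j$th moment of $r\sin\varphi$ under $f_\pm$. For $j\le2\ell$, the function $\sin^j\varphi\,(\sin\ell\varphi/\sin\varphi)^2$ is a trigonometric polynomial of degree below $4\ell+1$. Its product with $\sin((4\ell+1)\varphi)$ therefore integrates to zero over a period. That product is invariant under $\varphi\mapsto\pi-\varphi$, so it also integrates to zero over $[-\pi/2,\pi/2]$. Thus $m_j^+=m_j^-$ for $j\le2\ell$.

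Relative to the uniform law on $\{-1,1\}^R$, the outputs at one resample have density
$$\sum_{S\subseteq\{1,\dots,R\}}m_{|S|}^\pm\prod_{i\in S}y_i.$$
By orthogonality, the squared $L^2$ distance between the two densities is
$$\sum_{j>2\ell}\binom Rj(m_j^+-m_j^-)^2\le4\sum_{j>2\ell}\Big(\frac{eRr^2}{2\ell}\Big)^j\le4\sum_{j>2\ell}e^{-3j}\le4e^{-6\ell}.$$

If $m=\sqrt n$, then $R\le C\sqrt n\le\ell$, and the two densities coincide. Otherwise $\ell\ge\log B$, and their total variation distance is at most $B^{-3}$. In either case, the total variation distance between the two full experiments tends to zero. ∎
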